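# On the Least Topological Growth under Quadratic Slack Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic slack variables turn a compact feasible set that satisfies the linear independence constraint qualification into a closed manifold. Jongen and Stein showed by an example that this can increase the topological complexity exponentially. We determine how small the increase can be. If there are $m$ inequality constraints and at most $r<m$ of them are active at any feasible point, then the sum of the rational Betti numbers is multiplied by at least an explicit number $\kappa(m,r)$. Examples in $6r+2$ variables show that this number is best possible. For fixed $r$ it has the order $2^m m^{-r/2}$, and in general its logarithm has the order $1+(m-r)^2/m$. For simple polytopes we prove more: up to a factor depending only on the dimension, the Betti sum of the lifted set equals the number of critical points of a generic linear objective function on it.

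**Key words:** Betti number, moment-angle manifold, Morse theory, polynomial approximation, quadratic slack

## 1. Introduction

We are concerned with the feasible set

$$M=\{x\in\mathbb R^n \mid h_i(x)=0,\ i\in I,\ \ g_j(x)\ge 0,\ j\in J\}$$

of a finite optimization problem, where the $h_i,g_j$ are of class $C^2$, $|I|<n$ and $J=\{1,\dots,m\}$. Quadratic slack variables replace it by

$$\tilde M=\{(x,z)\in\mathbb R^n\times\mathbb R^m \mid h_i(x)=0,\ i\in I,\ \ g_j(x)=z_j^2,\ j\in J\}.$$

We take $M$ to be non-empty and compact, and we assume the linear independence constraint qualification. Topological complexity is measured by the sum $b(\cdot)$ of the rational Betti numbers.

Jongen and Stein [16] proved that a critical point of an objective function on $M$ has $2^k$ critical lifts if $k$ constraints are inactive at that point. They also computed the Euler characteristic of $\tilde M$ for a polygon $M$ and found it to be exponential in $m$. This leaves open whether the topology has to grow for *every* feasible set, and whether it keeps pace with the critical points.

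Suppose that at most $r$ constraints are active at any point, where $0\le r<m$, and put $k=m-r$. The number of critical points then grows at least by the factor $2^k$. We prove that the corresponding factor for the topology is

$$\kappa(m,r)=\min_{\substack{T\subset\{1,\dots,m-1\}\\ |T|=r}}\ \frac{2\sum_{s=0}^m\binom ms\,|p_T(s)|}{|p_T(0)|+|p_T(m)|},\qquad p_T(s)=\prod_{t\in T}(t-s).\tag{1}$$

That is, $\kappa(m,r)$ is the infimum of $b(\tilde M)/b(M)$ over all such feasible sets in all dimensions. For fixed $r$, and in particular in fixed dimension, the growth is therefore always exponential in $m$. However, $\ln\kappa(m,r)$ has the order $1+k^2/m$ rather than $k$. Thus, in high dimension, about $\sqrt m$ constraints can be inactive at every point while the Betti sum grows only by a bounded factor.

For polytopes, where $b(M)=1$, we obtain a stronger conclusion. Let $M$ be a simple $n$-dimensional polytope with $m$ facets and $v$ vertices. A generic linear function has $2^{m-n}v$ critical points on $\tilde M$, and we show that $b(\tilde M)\ge c_n2^{m-n}v$ with $c_n>0$ depending only on $n$.

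In toric topology $\tilde M$ is called a real moment-angle manifold, and its homology is given by a formula of Davis (cf. [8, 21]). For simple polytopes, the general lower bounds known to us are $2^{m-n}$ (cf. [5, 19]) and, except for combinatorial products of simplices, $\frac32\,2^{m-n}$ (cf. [2]). Related results on triangulated manifolds can be found in [7, 17].

Our main tool, Lemma 3.5, belongs to Boij–Söderberg theory. It can be deduced from the decomposition theorem of Eisenbud and Erman [9], and our direct proof is a combinatorial form of the pairing of Eisenbud and Schreyer [10] (see [12] for the squarefree setting). This theory was used in [3, 11] to compare the Betti numbers of a module with its number of generators, in terms of the regularity. Our contributions are the exact constant (1), its asymptotics, the feasible sets that approach it, and the estimate for polytopes.

Section 2 collects the topological facts we need. Section 3 contains the lower bound (Theorem 3.1) and the evaluation of $\kappa(m,r)$ (Theorem 3.2). In Section 4 we construct the examples (Theorem 4.1), and Section 5 deals with polytopes (Theorem 5.1).

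## 2. Basic notions

We write $J_0(x)=\{j\in J\mid g_j(x)=0\}$. The *linear independence constraint qualification (LICQ)* at $x\in M$ requires linear independence of $Dh_i(x)$, $i\in I$, $Dg_j(x)$, $j\in J_0(x)$. Let $0\le r<m$.

**ASSUMPTION 2.1.** *The set $M$ is non-empty and compact, and each $x\in M$ satisfies LICQ and $|J_0(x)|\le r$.*

For $j\in J$ and $\omega\subset J$ we put

$$F_j=\{x\in M\mid g_j(x)=0\},\qquad F_\omega=\bigcup_{j\in\omega}F_j .$$

All homology is taken with rational coefficients. For a space, a pair of spaces or a complex, $b(\cdot)$ denotes the total dimension of its homology. Under Assumption 2.1 the next two lemmas are standard.

**LEMMA 2.2** (cf. [15]). *Let $U$ be a compact neighborhood of $M$, and replace the defining functions by $C^2$-functions that are sufficiently $C^1$-close to them on $U$. Then LICQ holds on the part of the new feasible set that lies in $U$, and there is a homeomorphism from $M$ onto this part that preserves the active index sets.*

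Indeed, LICQ persists along the linear homotopy between the two systems, and one integrates a vector field that keeps the active constraints constant. In particular, we may approximate by polynomials and use semialgebraic triangulation (cf. [1]). Hence $M$ has a finite triangulation in which all $F_j$ are subcomplexes.

**LEMMA 2.3.** *With $d=n-|I|$ we have:*

(i) $H_i(\tilde M)\cong\bigoplus_{\omega\subset J}H_i(M,F_\omega)$.

(ii) $H_i(M,F_\omega)\cong H^{d-i}(M,F_{J\setminus\omega})$ *for all $\omega\subset J$.*

Part (i) is Davis' formula [8]. Over $\mathbb Q$ it results from splitting the chain complex of $\tilde M$ according to the characters of the group of sign changes of $z$. Part (ii) is Poincaré–Lefschetz duality [13, Theorem 3.43]. It applies because $M$ is a compact orientable manifold whose boundary is the union of the manifolds $F_\omega$ and $F_{J\setminus\omega}$, which meet in their common boundary.

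We shall work with the averages

$$\beta(s)=\binom ms^{-1}\sum_{|\omega|=s}b(M,F_\omega),\qquad s=0,\dots,m.$$

By Lemma 2.3 they satisfy

$$b(\tilde M)=\sum_{s=0}^m\binom ms\beta(s),\qquad \beta(0)=\beta(m)=b(M).\tag{2}$$

Finally, $\Pi_r$ stands for the space of real polynomials in one variable of degree at most $r$.

## 3. A lower bound

**THEOREM 3.1.** *Under Assumption 2.1 we have $b(\tilde M)\ge\kappa(m,r)\,b(M)$.*

**THEOREM 3.2.** *The numbers $\kappa(m,r)$ have the following properties.*

(i) *For even $m$ we have $\kappa(m,1)=\binom m{m/2}$.*

(ii) *For fixed $r$ and $m\to\infty$ we have*

$$\kappa(m,r)=(\gamma_r+o(1))\,2^m\,m^{-r/2},$$

*where $\gamma_r>0$ is the minimum of $\mathbb E\,|q(\xi)|$ over the monic polynomials $q$ of degree $r$, and $\xi$ is a standard normal variable.*

(iii) *There are absolute constants $a_1,a_2>0$ such that, for all $1\le k\le m$,*

$$a_1\Big(1+\frac{k^2}m\Big)\le\ln\kappa(m,m-k)\le a_2\Big(1+\frac{k^2}m\Big).$$

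**REMARK 3.3.** For a single inequality constraint, (2) gives $b(\tilde M)=2b(M)$. The logarithmic smoothing in [16] first replaces $M$ by a homeomorphic set with one inequality constraint, so for small smoothing parameter it exactly doubles the Betti sum. Since $\kappa(m,r)\ge2$, quadratic slack variables never lead to a smaller one.

The idea of the proof is that $\beta$ behaves like the absolute value of a polynomial of degree $r$. We need some notation to make this precise.

A *labelled complex* is a finite-dimensional cochain complex $C$ over $\mathbb Q$ with a homogeneous basis and a label $\lambda(e)\subset J$ for each basis vector $e$, such that

$$C(\omega)=\operatorname{span}\{e\mid\lambda(e)\subset\omega\}$$

is a subcomplex for every $\omega\subset J$. Its *width* is the largest size of a label. The tensor product of two labelled complexes is labelled by $\lambda(e\otimes e')=\lambda(e)\cup\lambda(e')$. Its width is at most the sum of the widths, and by the Künneth formula

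$$b\big((C\otimes C')(\omega)\big)=b\big(C(\omega)\otimes C'(\omega)\big)=b(C(\omega))\,b(C'(\omega)).\tag{3}$$

We use two labelled complexes. The first is the simplicial cochain complex $C_M$ of $M$, where a simplex $c$ has the label $\{j\mid c\subset F_j\}$. Its width is at most $r$, and $C_M(\omega)$ is the cochain complex of the pair $(M,F_{J\setminus\omega})$. Lemma 2.3(ii) gives

$$b(C_M(\omega))=b(M,F_\omega).\tag{4}$$

The second, for an integer $t\ge0$, is the two-term complex

$$D_t:\quad \mathbb Q^m\longrightarrow\mathbb Q^t,\qquad e_j\longmapsto(1,j,\dots,j^{t-1}).$$

Here $e_j$ has the label $\{j\}$, and the basis vectors of $\mathbb Q^t$ have the empty label, so the width is one. By Vandermonde's determinant the differential of $D_t(\omega)$ has rank $\min(|\omega|,t)$. Thus

$$b(D_t(\omega))=\big|\,|\omega|-t\,\big|.\tag{5}$$

**LEMMA 3.4.** *Let $C$ be a labelled complex of width less than $m$, and put $\alpha_s=\sum_{|\omega|=s}b(C(\omega))$. Then $\alpha_u\le\sum_{s\ne u}\alpha_s$ for $u=0,\dots,m$.*

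*Proof.* We make $E=\bigoplus_{\omega\subset J}C(\omega)$ a double complex. The vertical differential is that of $C$. The horizontal one consists of the inclusions $C(\omega)\to C(\omega\cup\{j\})$, $j\notin\omega$, with the signs $(-1)^{|\{i\in\omega\mid i<j\}|}$.

Horizontally, $E$ splits into one summand for each basis vector $e$. Up to signs and a shift, this summand is the augmented cochain complex of a simplex with the vertex set $J\setminus\lambda(e)$. This set is non-empty, so the summand is exact. Hence the total complex is acyclic.

The terms with $|\omega|\ge s$ form a subcomplex $E_s$, and $b(E_s/E_{s+1})=\alpha_s$. In a short exact sequence of complexes, each of the three values of $b$ is at most the sum of the other two. Since $E$ is acyclic, we obtain

$$\alpha_u\le b(E_u)+b(E_{u+1})=b(E/E_u)+b(E_{u+1})\le\sum_{s<u}\alpha_s+\sum_{s>u}\alpha_s.\qquad\square$$

**LEMMA 3.5.** *Let Assumption 2.1 hold. Let $S\subset\{0,\dots,m\}$ have $r+1$ elements, and let $\ell_s\in\Pi_r$, $s\in S$, be the Lagrange basis polynomials for the nodes $S$. Then*

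$$\beta(u)\le\sum_{s\in S}|\ell_s(u)|\,\beta(s)\qquad\text{for all }u\in\{0,\dots,m\}\setminus S.\tag{6}$$

*Proof.* Put $S'=S\cup\{u\}$ and $R=\{0,\dots,m\}\setminus S'$. As $|R|=m-r-1$, the complex $C_M\otimes\bigotimes_{t\in R}D_t$ has width less than $m$. By (3), (4) and (5) its numbers $\alpha_s$ are

$$\alpha_s=\binom ms\beta(s)\prod_{t\in R}|s-t|.$$

They vanish for $s\in R$. The product of $|s-t|$ over all $t\in\{0,\dots,m\}\setminus\{s\}$ equals $s!\,(m-s)!$, so that

$$\alpha_s=\frac{m!\,\beta(s)}{\prod_{t\in S'\setminus\{s\}}|s-t|},\qquad s\in S'.$$

Lemma 3.4 now yields

$$\beta(u)\le\sum_{s\in S}\beta(s)\prod_{t\in S\setminus\{s\}}\frac{|u-t|}{|s-t|},$$

which is (6). $\square$

It remains to combine the inequalities (6) in the best way.

**LEMMA 3.6.** *Let $\beta:\{0,\dots,m\}\to[0,\infty)$ be any function that satisfies (6) for all sets $S$ with $r+1$ elements. Then*

$$2\sum_{s=0}^m\binom ms\beta(s)\ge\kappa(m,r)\,\big(\beta(0)+\beta(m)\big).$$

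*Proof.* For $r=m-1$ we have $\kappa(m,r)=2$ and the assertion is clear. Let $r\le m-2$. On $\Pi_r$ consider the norm and the linear functional

$$\|p\|=\sum_{s=1}^{m-1}\binom ms|p(s)|,\qquad L(p)=p(0)+(-1)^rp(m).$$

If $p\in\Pi_r$ has $r$ simple zeros in the interval $(0,m)$, then

$$|L(p)|=|p(0)|+|p(m)|.\tag{7}$$

The hyperplanes $p(s)=0$, $1\le s\le m-1$, divide $\Pi_r$ into pointed cones, on each of which the norm is linear. The extreme rays of these cones are spanned by the polynomials $\pm p_T$ from (1). Hence the dual norm $\Lambda$ of $L$ is attained at some $p_T$, and (7) gives

$$\kappa(m,r)=2+2/\Lambda.$$

By the Hahn–Banach theorem there are numbers $y_s$ with $|y_s|\le\Lambda\binom ms$ and $L(p)=\sum_{s=1}^{m-1}y_sp(s)$ on $\Pi_r$. Write $y_s=\sigma_s|y_s|$ with $\sigma_s=\pm1$, and consider the linear program

$$\text{minimize }\sum_{s=1}^{m-1}w_s\beta(s)\quad\text{subject to}\quad w\ge0,\quad \sum_{s=1}^{m-1}\sigma_sw_s\,p(s)=L(p),\ p\in\Pi_r.$$

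The point $(|y_s|)_s$ is feasible, the objective function is non-negative, and the equations amount to $r+1$ constraints. Thus there is an optimal $w$ supported in a set $S\subset\{1,\dots,m-1\}$ with $r+1$ elements. Inserting $p=\ell_s$ and using (7), we find $w_s=|\ell_s(0)|+|\ell_s(m)|$ for $s\in S$. Now (6) with $u=0$ and $u=m$ implies

$$\beta(0)+\beta(m)\le\sum_{s=1}^{m-1}w_s\beta(s)\le\sum_{s=1}^{m-1}|y_s|\beta(s)\le\Lambda\sum_{s=1}^{m-1}\binom ms\beta(s).$$

Dividing by $\Lambda$ and adding $\beta(0)+\beta(m)$ to both sides proves the lemma. $\square$

*Proof of Theorem 3.1.* Combine Lemmas 3.5 and 3.6 with (2). $\square$

For Theorem 3.2(iii) we use the following theorem of Buhrman, Cleve, de Wolf and Zalka on the Boolean OR function. The link between this approximation problem and inclusion–exclusion goes back to Linial and Nisan [18]; see also [14].

**LEMMA 3.7** ([4], see also [20, Theorem 1]). *Let $\deg(\delta)$ be the least degree of a real polynomial $q$ with $|q(0)-1|\le\delta$ and $|q(s)|\le\delta$ for $s=1,\dots,m$. There are absolute constants $a_3,a_4>0$ such that*

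$$a_3\,m\ln(1/\delta)\le\deg(\delta)^2\le a_4\,m\ln(1/\delta)\qquad\text{for }2^{-m}\le\delta\le1/3.$$

*Proof of Theorem 3.2.* (i) For $T=\{t\}$ the denominator in (1) equals $m$. The sum $\sum_s\binom ms|s-t|$ is least at the median $t=m/2$, where it equals $\frac m2\binom m{m/2}$.

For the other two parts, note that $|p|$ satisfies (6) for every $p\in\Pi_r$, by Lagrange's formula. By Lemma 3.6, the minimum in (1) therefore does not change if $p_T$ is allowed to range over all $p\in\Pi_r$ with non-zero denominator.

(ii) Substitute $p(s)=q((2s-m)/\sqrt m)$, and let $\xi_m$ be the sum of $m$ independent random signs divided by $\sqrt m$. Then

$$\frac{2^m\,m^{-r/2}}{\kappa(m,r)}=\max_{0\ne q\in\Pi_r}\frac{\frac12m^{-r/2}\big(|q(-\sqrt m)|+|q(\sqrt m)|\big)}{\mathbb E\,|q(\xi_m)|}.$$

The numerator tends to the absolute value of the coefficient of degree $r$ of $q$. The denominator tends to the norm $\mathbb E|q(\xi)|$, by the central limit theorem and the boundedness of each moment of $\xi_m$. Pointwise convergence of seminorms on a finite-dimensional space is uniform on compact sets. Hence the maximum tends to $1/\gamma_r$.

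(iii) Let $r=m-k$, $\kappa=\kappa(m,r)$ and

$$\kappa_0=\min\Big\{\sum_{s=0}^m\binom ms|p(s)|\ \Big|\ p\in\Pi_r,\ p(0)=1\Big\}.$$

We have $1\le\kappa_0\le2^m$, and the symmetry $s\mapsto m-s$ gives $\kappa_0\le\kappa\le2\kappa_0$.

The vectors $\big((-1)^s\binom msp(s)\big)_s$, $p\in\Pi_r$, are orthogonal in $\mathbb R^{m+1}$ to the value vectors of all polynomials in $\Pi_{k-1}$. By a dimension count they form the whole orthogonal complement. The duality of the $\ell^1$- and $\ell^\infty$-norms thus shows that $1/\kappa_0$ is the least error $\delta$ attainable in Lemma 3.7 by a polynomial of degree at most $k-1$.

If $\kappa_0\ge3$, Lemma 3.7 with $\delta=1/\kappa_0$ gives $a_3m\ln\kappa_0\le k^2$. If $\kappa_0<3$, then $\kappa<6$. This proves the upper estimate.

For the lower estimate take $\delta=1/(3\kappa_0)$, so that $\deg(\delta)\ge k$. If $\delta\ge2^{-m}$, Lemma 3.7 gives $\ln(3\kappa_0)\ge k^2/(a_4m)$. Otherwise $\ln(3\kappa_0)>m\ln2\ge(k^2/m)\ln2$. Since $\kappa\ge2$, we have both $\ln\kappa\ge\ln2$ and $3\ln\kappa\ge\ln(3\kappa_0)$, and the assertion follows. $\square$

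## 4. An extremal example

The constant in Theorem 3.1 cannot be raised, even for linear inequality constraints and one polynomial equation. In this section we put $n=6r+2$, write $x=(x_0,\dots,x_{n-1})$, and fix

$$g_j(x)=\sum_{i=0}^{2r}j^{\,i}x_i,\qquad j=1,\dots,m.\tag{8}$$

Any $2r+1$ or fewer of these functions are linearly independent.

**THEOREM 4.1.** *For all $0\le r<m$ and $\eta>0$ there is a polynomial $h$ on $\mathbb R^{6r+2}$ such that the set*

$$M=\{x\mid h(x)=0,\ g_j(x)\ge0,\ j\in J\}$$

*is connected, satisfies Assumption 2.1, and has $b(\tilde M)\le(\kappa(m,r)+\eta)\,b(M)$.*

**REMARK 4.2.** Take $k=\lfloor\sqrt m\rfloor$, $r=m-k$ and $\eta=1$. By Theorem 3.2(iii) the Betti sums of these sets grow by a factor that is bounded independently of $m$. By [16, Theorem 3.7], each critical point of each objective function nevertheless has at least $2^{\lfloor\sqrt m\rfloor}$ critical lifts.

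We first realize the polynomials $p_T$ by simplicial complexes. For subcomplexes $X_1,\dots,X_m$ of a complex $X$ we write $X_\omega=\bigcup_{j\in\omega}X_j$.

**LEMMA 4.3.** *Let $T\subset\{1,\dots,m-1\}$ with $|T|=r$, and let $\nu\ge1$ be an integer. There is a finite connected simplicial complex $X$ of dimension $2r$ with subcomplexes $X_1,\dots,X_m$ such that each point lies in at most $r$ of them, and*

$$b(X,X_\omega)=\pi_\nu(|\omega|),\qquad\text{where}\quad\pi_\nu(s)=\prod_{t\in T}\big(\nu\,|s-t|+|s-1|\big).$$

*Proof.* For $t\in T$ take disjoint wedges $X^t_1,\dots,X^t_m$ of $\nu$ circles each. Map them piecewise linearly to one wedge of $t\nu$ circles, so that $X_j^t$ induces the map $a\mapsto(a,ja,\dots,j^{t-1}a)$ on first homology. Let $X^t$ be the mapping cylinder. It is connected and two-dimensional, and it contains the $X_j^t$ as disjoint subcomplexes.

For $|\omega|=s$ the inclusion $X^t_\omega\subset X^t$ induces maps $\mathbb Q^{s\nu}\to\mathbb Q^{t\nu}$ on $H_1$ and $\mathbb Q^s\to\mathbb Q$ on $H_0$. Both have full rank, so that

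$$b(X^t,X^t_\omega)=\nu|s-t|+|s-1|.$$

Now let $X=\prod_{t\in T}X^t$, and let $X_j$ consist of the points whose $t$-th coordinate lies in $X^t_j$ for at least one $t$. We triangulate $X$ compatibly with these sets. Each of the $r$ coordinates accounts for at most one index $j$. Moreover, $(X,X_\omega)$ is the product of the pairs $(X^t,X^t_\omega)$, and the Künneth formula completes the proof. $\square$

**LEMMA 4.4.** *Let $X,X_1,\dots,X_m$ be as in Lemma 4.3. There is a polynomial $h$ such that $M=\{h=0,\ g_j\ge0,\ j\in J\}$ is connected, satisfies Assumption 2.1, and has*

$$b(M,F_\omega)=b(X,X_\omega)+b(X,X_{J\setminus\omega}),\qquad\omega\subset J.\tag{9}$$

*Proof.* We embed $X$ in the cone $\{g_j\ge0,\ j\in J\}$ and take the relative boundary of a thin neighborhood.

*Step 1: the embedding.* For a simplex $c$ of $X$ put $\lambda(c)=\{j\mid c\subset X_j\}$. Map the barycenter of $c$ to the coefficient vector $(x_0,\dots,x_{2r})$ of the polynomial $\prod_{i\in\lambda(c)}(\tau-i)^2$ in $\tau$. By (8), $g_j$ is non-negative at this vector, and it vanishes exactly if $c\subset X_j$.

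Extend this map linearly over the barycentric subdivision. Use the remaining $4r+1$ coordinates for a simplexwise linear embedding of $X$, which exists since $\dim X=2r$. A relative interior point of $c$ is a convex combination of the barycenter of $c$, with positive weight, and of barycenters of faces of $c$. Hence $X$ is now a finite union of simplices in $\mathbb R^n$ with

$$g_j\ge0\ \text{ on }X,\qquad X\cap\{g_j=0\}=X_j.$$

*Step 2: the neighborhood.* Describe each of these simplices $c$ by finitely many affine inequalities $l_{c,i}\le0$, and put

$$\rho=\prod_c\sum_i\max(0,l_{c,i})^3.$$

This function is non-negative, piecewise polynomial and of class $C^2$. It vanishes exactly on $X$ and tends to infinity with $|x|$. For $\varepsilon>0$ let

$$W=\{\rho\le\varepsilon,\ g_j\ge0,\ j\in J\},\qquad M=W\cap\{\rho=\varepsilon\},\qquad W_\omega=\bigcup_{j\in\omega}\big(W\cap\{g_j=0\}\big).$$

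For sufficiently small $\varepsilon$ the following statements hold.

First, at most $r$ of the $g_j$ vanish at any point of $W$, by compactness.

Second, $\varepsilon$ is a regular value of $\rho$ on each subspace $\{g_j=0,\ j\in\omega\}$, $\omega\subset J$, because a piecewise polynomial $C^1$-function has only finitely many critical values. Thus LICQ holds on $W$ and on $M$.

Third, the inclusions $X\subset W$ and $X_\omega\subset W_\omega$ are homotopy equivalences. Here we use that the zero set of a continuous non-negative semialgebraic function on a compact semialgebraic set is a deformation retract of all its sufficiently small sublevel sets (cf. [1, Chapter 9]).

*Step 3: the homology.* By excision, the exact sequence of the triple $(W,M\cup W_\omega,W_\omega)$ reads

$$\cdots\to H_i(M,F_\omega)\to H_i(W,W_\omega)\to H_i(W,M\cup W_\omega)\to H_{i-1}(M,F_\omega)\to\cdots$$

The group $H_i(W,W_\omega)\cong H_i(X,X_\omega)$ vanishes for $i>2r$. Lemma 2.3(ii), applied to $W$ with its $m+1$ inequality constraints, gives

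$$H_i(W,M\cup W_\omega)\cong H^{n-i}(X,X_{J\setminus\omega}),$$

and this group vanishes for $i<4r+2$. Hence all maps $H_i(W,W_\omega)\to H_i(W,M\cup W_\omega)$ are zero, which proves (9). For $\omega=\emptyset$ we also obtain $H_0(M)\cong H_0(X)$, so $M$ is non-empty and connected.

*Step 4: the polynomial.* Choose $R>0$ with $\rho(x)>\varepsilon$ for $|x|\ge R$, and a polynomial $h_0$ that is $C^1$-close to $\rho-\varepsilon$ on $\{|x|\le3R\}$. Put

$$h(x)=h_0(x)+\big(|x|^2/(4R^2)\big)^a.$$

For a large integer $a$, this polynomial is positive for $|x|\ge R$ and $C^1$-close to $\rho-\varepsilon$ for $|x|\le R$. By Lemma 2.2 we may replace the equation $\rho=\varepsilon$ by $h=0$. $\square$

*Proof of Theorem 4.1.* Let $T$ attain the minimum in (1), and apply Lemmas 4.3 and 4.4. From (2) and (9) we obtain

$$\frac{b(\tilde M)}{b(M)}=\frac{2\sum_{s=0}^m\binom ms\pi_\nu(s)}{\pi_\nu(0)+\pi_\nu(m)}.$$

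As $\nu\to\infty$ we have $\nu^{-r}\pi_\nu(s)\to|p_T(s)|$, so the quotient tends to $\kappa(m,r)$. $\square$

For instance, $m=4$, $r=1$ and $T=\{2\}$ give $b(M)=4\nu+4$ and $b(\tilde M)=24\nu+36$. The quotient tends to $6$, whereas the number of critical points grows at least by the factor $8$.

**REMARK 4.5.** Small growth also occurs without equality constraints. The set $W$ in the proof of Lemma 4.4 is defined by $m+1$ inequalities, of which at least $m-r$ are inactive at each point. It satisfies $b(\tilde W)=b(\tilde M)$ and $b(W)=\pi_\nu(0)$. After reflecting $T$ by $t\mapsto m-t$ if necessary, we have $|p_T(0)|\ge|p_T(m)|$. The limit of $b(\tilde W)/b(W)$ is then at most $2\kappa(m,r)$.

## 5. The polyhedral case

Now let $M\subset\mathbb R^n$ be a simple $n$-dimensional polytope with $v$ vertices and $m$ facets, defined by one affine inequality for each facet. The critical points of a generic linear function on $M$ are the vertices. By [16, Theorems 3.7 and 3.8], this function has exactly $2^{m-n}v$ critical points on $\tilde M$, all non-degenerate. We show that the topology of $\tilde M$ forces a fixed proportion of them.

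**THEOREM 5.1.** *With $A=33n$ and $c_n=2^{-A^n}A^{-n^2}$, every such polytope satisfies*

$$c_n\,2^{m-n}\,v\ \le\ b(\tilde M)\ \le\ 2^{m-n}\,v.$$

**REMARK 5.2.** No such proportion exists once a polynomial equation is admitted. Take $r=1$ in Theorem 4.1, so that $n=8$. An objective function with only non-degenerate critical points has at least $b(M)$ of them on $M$ (cf. [15]), and hence at least $2^{m-1}b(M)$ on $\tilde M$. By Theorem 3.2(ii), this exceeds $b(\tilde M)$ by a factor of order at least $\sqrt m$.

Let $\Delta$ be the simplicial complex of all $\sigma\subset J$ whose facets have a common point, including $\sigma=\emptyset$. Let $\Delta_\omega$ consist of the faces of $\Delta$ that are contained in $\omega$. Since $M$ is contractible, the nerve theorem gives $H_i(M,F_\omega)\cong\tilde H_{i-1}(\Delta_\omega)$. Thus Lemma 2.3(i) becomes Hochster's formula

$$b(\tilde M)=\sum_{\omega\subset J}\ \sum_{l\ge0}\dim\tilde H_{l-1}(\Delta_\omega).\tag{10}$$

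Let $\varphi_l$ be the number of faces of $\Delta$ with $l$ elements. Then $\varphi_0=1$, $\varphi_1=m$, $\varphi_n=v$ and $\varphi_{n+1}=0$. For $\sigma\in\Delta$ we put

$$N(\sigma)=\{j\in J\setminus\sigma\mid\sigma\cup\{j\}\in\Delta\}.$$

The next proof uses sampling at a low rate, in the manner of Clarkson and Shor [6].

**LEMMA 5.3.** *Let $l,K\ge1$ be integers, and let $\mathcal F$ be a set of $l$-element faces $\sigma$ with $|N(\sigma)|\le K$. Then*

$$2^{-m}\sum_{\omega\subset J}\dim\tilde H_{l-1}(\Delta_\omega)\ \ge\ 2^{-l-K}\big(|\mathcal F|-\mathrm e\,(K+1)\,\varphi_{l-1}\big).$$

*Proof.* Fix a linear order of all $l$-element faces of $\Delta$. We call such a face $\sigma\subset\omega$ *dependent in $\omega$* if its boundary in the augmented chain complex is a linear combination of the boundaries of earlier faces in $\Delta_\omega$. Otherwise we call it *independent*. The number of independent faces is the rank of the boundary map. It is therefore at most the number of $(l-1)$-element faces of $\Delta_\omega$.

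We call $\sigma$ *isolated in $\omega$* if $\sigma\subset\omega$ and $N(\sigma)\cap\omega=\emptyset$. An isolated face occurs in no boundary of $\Delta_\omega$. For each face that is both isolated and dependent, choose a cycle in which it is the last face. A non-trivial linear combination of these cycles again has an isolated last face, so it is not a boundary. Hence

$$\dim\tilde H_{l-1}(\Delta_\omega)\ge\big|\{\sigma\in\mathcal F\mid\sigma\text{ is isolated and dependent in }\omega\}\big|.\tag{11}$$

Now let $\omega$ contain each $j\in J$ independently with probability $q\in(0,1)$. Let $u_\sigma(q)$ be the probability that $\sigma$ is independent, given that it is isolated. The condition only fixes the indices in $\sigma\cup N(\sigma)$, and a dependent face stays dependent when $\omega$ is enlarged. Thus $u_\sigma$ is non-increasing in $q$.

A face $\sigma\in\mathcal F$ is isolated with probability at least $q^l(1-q)^K$. Taking expectations in the bound on the number of independent faces gives

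$$q^l(1-q)^K\sum_{\sigma\in\mathcal F}u_\sigma(q)\le q^{l-1}\varphi_{l-1}.$$

For $q=1/(K+1)\le1/2$ we have $(1-q)^K\ge1/\mathrm e$, and so

$$\sum_{\sigma\in\mathcal F}u_\sigma(1/2)\le\sum_{\sigma\in\mathcal F}u_\sigma(q)\le\mathrm e\,(K+1)\,\varphi_{l-1}.$$

At the rate $1/2$, the expectation of the right-hand side of (11) is at least $2^{-l-K}\sum_{\sigma\in\mathcal F}(1-u_\sigma(1/2))$. This proves the lemma. $\square$

*Proof of Theorem 5.1.* The upper bound is the Morse inequality on $\tilde M$.

For the lower bound let $l$ be the largest index in $\{1,\dots,n\}$ with $\varphi_l>A^{n+1-l}\varphi_{l-1}$, and let $l=0$ if there is none. Then $\varphi_i\le A^{n+1-i}\varphi_{i-1}$ for $l<i\le n$, so that $v\le A^{n^2}\varphi_l$. It therefore suffices to show

$$b(\tilde M)\ge2^{m-A^n}\varphi_l.\tag{12}$$

If $l=0$, then $m=\varphi_1\le A^n$, and (12) follows from $b(\tilde M)\ge1$.

Let $l\ge1$. The mean of $|N(\sigma)|$ over the $l$-element faces equals $(l+1)\varphi_{l+1}/\varphi_l$, which is at most $nA^{n-l}$. Put $K=2nA^{n-l}$. At least half of the $l$-element faces satisfy $|N(\sigma)|\le K$, and we let $\mathcal F$ consist of these. By the choice of $l$ and $A$,

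$$\mathrm e\,(K+1)\,\varphi_{l-1}\le3\mathrm e\,n\,A^{n-l}\varphi_{l-1}\le\frac{3\mathrm e}{33}\,\varphi_l\le\frac14\,\varphi_l.$$

Lemma 5.3 and (10) now give $b(\tilde M)\ge2^{m-l-K-2}\varphi_l$. Since $l+K+2\le5nA^{n-1}\le A^n$, this proves (12). $\square$

## 6. Final remarks

The proof of the lower bound in Theorem 5.1 uses only that $\Delta$ is a simplicial complex on $m$ vertices whose largest faces have $n$ elements. The right-hand side of (10) is the total Betti number of the Stanley–Reisner ring of $\Delta$ over $\mathbb Q$, and $\varphi_n$ is the multiplicity of this ring. For every such complex, the total Betti number is thus at least $c_n2^{m-n}$ times the multiplicity.

Two questions about the role of the dimension remain open. First, we do not know the best constant in Theorem 5.1. The cube, whose lift is an $n$-dimensional torus, shows that it is at most $2^{-n}$, and our $c_n$ is much smaller. Second, we have shown that $\kappa(m,r)$ is optimal only when $6r+2$ variables are available. Since LICQ allows at most $d=\dim M$ active constraints, Theorems 3.1 and 3.2 give a growth factor of order at least $2^m m^{-d/2}$ in fixed dimension $d$. By Theorem 4.1, the best exponent of $1/m$ in this estimate grows linearly with $d$, but we have not determined its exact value.
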